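# Observational inclusion and equivalence of unconfounded Cluster-DAGs with cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cluster-DAG with cycles defines a statistical model: the laws that are Markov to some acyclic graph on the variables whose arrows it permits. We determine when one such model contains another, and when two coincide. Cycles of every length are allowed. We assume no hidden confounding between clusters and no restriction inside clusters. Models are compared either for all cluster sizes, or for fixed sizes above a threshold that depends only on the number of clusters.

First, inclusion is generated by two graphical moves, which gives the counterpart of Meek's conjecture. Second, after a polynomial-time deletion of redundant arrows, two cluster-DAGs are equivalent exactly when they have the same skeleton, the same v-structures, and the same clusters on cycles, with the same parents. The model therefore determines the direction of every remaining cycle, which d-separations between clusters need not do. Without 2-cycles there is nothing to delete, and two variables per cluster suffice for the equivalence criterion.

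## 1 Definitions and notations

**Directed graphs.** $\mathrm{An}(X)$ is the set of ancestors of $X$, including $X$. A set is *ancestral* if it contains its ancestors. A *component* is a strongly connected component. A component with at least two vertices is *cyclic*, and so are its vertices. A *v-structure* is a pair of arrows $a\to b\leftarrow c$ with $a,c$ distinct and non-adjacent. The *moral graph* of a DAG joins two vertices if they are adjacent or have a common child.

**Markov laws.** Each variable takes values in a standard Borel space with at least two points. A law is *Markov* to a DAG $D$ if every d-separation of $D$ is a conditional independence. It is *faithful* if the converse also holds. We write $D\le D'$ if every d-separation of $D'$ holds in $D$. This is the case when $D'$ is obtained from $D$ by adding arrows.

**Classical facts.** We use the following results.

- **(F1)** $Z$ d-separates $X$ and $Y$ in $D$ if and only if it separates them in the moral graph of $D[\mathrm{An}(X\cup Y\cup Z)]$ (Lauritzen et al., 1990).
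- **(F2)** Fix a topological order of $D'$. Then $D\le D'$ if and only if, in $D$, each variable is d-separated from its other predecessors by its $D'$-parents. The same test with conditional independence characterises the laws Markov to $D'$ (Verma and Pearl, 1988).
- **(F3)** Two DAGs are *Markov equivalent*, meaning that they have the same d-separations, if and only if they have the same skeleton and v-structures (Verma and Pearl, 1990).
- **(F4)** Every DAG has a faithful law on binary variables (Meek, 1995).

**Definition 1 (Cluster-DAG).** A *cluster-DAG*, or C-DAG, is a directed graph $G$ on a set $V$ of $k$ clusters. It may contain cycles, including 2-cycles $u\rightleftarrows v$. The *family* $F^G_v$ consists of $v$ and its parents. We abbreviate $F^G_v$ to $F_v$.

A *size vector* $\mathbf n=(n_v)$ gives the number of variables in each cluster. The cluster of a variable $z$ is $\mathrm{cl}(z)$.

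**Definition 2 (Allowed graph, model).** A DAG on the variables is *allowed* by $G$ if $\mathrm{cl}(z')\in F_{\mathrm{cl}(z)}$ for each of its arrows $z'\to z$. The *model* $\mathcal M_{\mathbf n}(G)$ is the set of laws that are Markov to some allowed DAG.

We write $G\sqsubseteq H$ if $\mathcal M_{\mathbf n}(G)\subseteq\mathcal M_{\mathbf n}(H)$ for all $\mathbf n$. We write $G\sim H$ if $G\sqsubseteq H$ and $H\sqsubseteq G$.

**Remark 1.** In the notation of Yvernes (2025), our C-DAGs have a self-loop at every cluster and no bidirected edge. That paper also requires each arrow of the C-DAG to be realised between two variables. Here an arrow is a permission, as is usual for graphical models. Remark 3 returns to the stricter convention.

## 2 Main problem

Anand et al. (2023) introduced acyclic C-DAGs. Yvernes (2025), Yvernes et al. (2025) and Ferreira and Assaad (2025) extended d-separation and do-calculus to C-DAGs with cycles. These results take the C-DAG as given. Before relying on them, one would like to know which of its arrows the data can confirm or refute.

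For DAGs, two theorems settle this question. Fact (F3) describes equivalence. Meek's conjecture, proved by Chickering (2002), describes inclusion by arrow additions and covered reversals, and is the basis of greedy equivalence search.

Work on groups of variables has mainly used independences between whole clusters (Parviainen and Kaski, 2017; Wahl et al., 2024; Anand et al., 2025). For cyclic graphs, Richardson (1997) characterised equality of d-separations. Ghassami et al. (2020) and Dai et al. (2026) studied equivalence of linear models with true feedback.

These results do not cover $\mathcal M_{\mathbf n}(G)$, which is a union of DAG models over all orders of the variables. For instance, the cycle $A\to B\to C\to A$ and its reverse imply no independence between clusters. Their models nevertheless differ (Example 1).

**Problem 1.** Given two C-DAGs $G$ and $H$ on $V$, characterise $G\sqsubseteq H$ and $G\sim H$ on the C-DAGs themselves, without enumerating graphs on the variables.

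Theorem 1 treats inclusion and Theorem 2 treats equivalence, both in the setting of Definitions 1 and 2. We are not aware of an earlier characterisation of either relation for C-DAGs with cycles.

## 3 A useful characterisation of inclusion

Let $\prec$ be a linear order on the variables. We denote by $H(\prec)$ the DAG with all arrows $z'\to z$ such that $z'\prec z$ and $\mathrm{cl}(z')\in F^H_{\mathrm{cl}(z)}$. Every DAG allowed by $H$ is a subgraph of some $H(\prec)$.

**Definition 3.** The order $\prec$ is *$H$-valid* for a DAG $D$ if $D\le H(\prec)$.

**Lemma 1.** For a variable $z$, let $M_z$ be the moral graph of $D[\mathrm{An}(\{z':z'\preceq z\})]$. The order $\prec$ is $H$-valid for $D$ if and only if the following holds for every $z$:

$(\ast)$ if a path of $M_z$ joins $z$ to some $z'\prec z$, and all its interior vertices come after $z$, then $\mathrm{cl}(z')\in F^H_{\mathrm{cl}(z)}$.

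*Proof.* By (F1) and (F2), validity means that the parents of $z$ in $H(\prec)$ separate $z$ from its other predecessors in $M_z$. Equivalently, the first predecessor met on any path from $z$ is one of these parents. ∎

**Example 1.** The DAG $A_1\to B_1\to C_1\to A_2\leftarrow A_1$ is allowed by $A\to B\to C\to A$. It has no valid order for the reversed cycle, because $(\ast)$ fails at the last variable. Indeed, each of $A_1,B_1,C_1$ has moral neighbours in both other clusters, and $A_2$ needs the arrow $C\to A$.

**Lemma 2.** Suppose $D\le D'$.

1. $D[W]\le D'[W]$ for every set $W$ of variables.
2. Variables adjacent in $D$ are adjacent in $D'$.
3. If $a-b-c$ is a path of $D$ and $a,c$ are non-adjacent in $D'$, then it is a v-structure in both DAGs or in neither.

In particular, if the skeletons agree, the two DAGs are Markov equivalent.

*Proof.* Fix a topological order of $D'$ and use (F1) and (F2). A moral path violating the test for $D[W]$ and $D'[W]$ stays inside $W$, so it also violates the test for $D$ and $D'$. This proves 1. Statements 2 and 3 are its cases $|W|=2$ and $|W|=3$. The last claim follows from (F3). ∎

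**Proposition 1.** $\mathcal M_{\mathbf n}(G)\subseteq\mathcal M_{\mathbf n}(H)$ if and only if every DAG of size $\mathbf n$ allowed by $G$ has an $H$-valid order. The inclusion then holds for all smaller size vectors, empty clusters included.

*Proof.* Sufficiency is immediate. For necessity, let $D$ be allowed by $G$ and take a law faithful to $D$. This law is Markov to some $H(\prec)$, so $D\le H(\prec)$. For smaller sizes, add isolated variables and apply Lemma 2. ∎

## 4 Basic properties

Adding an arrow to a C-DAG can only enlarge its model. Our second move deletes arrows.

**Definition 4 (Postponement).** Let $y$ be a cluster, and let $K$ be the set of children of $y$ that are also ancestors of $y$. Suppose $F_c=F_y$ for all $c\in K$. *Postponing* $y$ means deleting all arrows from $y$ to $K$.

**Proposition 2.** If $G'$ is obtained from $G$ by postponing $y$, then $G\sim G'$.

*Proof.* Only $G\sqsubseteq G'$ needs proof. Let $D$ be allowed by $G$, and let $W$ be the set of variables in the clusters of $\mathrm{An}_G(y)$. Take a topological order of $D$ that starts with $W$. Obtain $\prec$ by moving the variables of $y$ to the end of $W$. We check $(\ast)$ for $G'$.

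In the moral graph of $D[W]$, every neighbour of a variable of $y$ lies in a cluster of $F_y$. This is because, within $\mathrm{An}_G(y)$, every family containing $y$ equals $F_y$. Also, if $\mathrm{cl}(z)\ne y$, then $M_z$ lies in the initial segment of the old order ending at $z$. The neighbours of $z$ in $M_z$ are then just its parents.

There are three cases.

- If $\mathrm{cl}(z)\notin K\cup\{y\}$, all parents of $z$ still precede it, and its family is unchanged.
- If $\mathrm{cl}(z)\in K$, the interior of a path in $(\ast)$ consists of variables of $y$. Its endpoint precedes $z$, so it lies in a cluster of $F_y\setminus\{y\}=F^{G'}_{\mathrm{cl}(z)}$.
- If $\mathrm{cl}(z)=y$, the interior again consists of variables of $y$. The endpoint lies in a cluster of $F_y=F_y^{G'}$. ∎

In an acyclic graph, reversing a covered arrow $u\to v$ amounts to adding $v\to u$ and then postponing $u$. Our two moves therefore include the classical ones.

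## 5 Inclusion between C-DAGs

### 5.1 From orders on variables to schedules on clusters

The *unrolled graph* $T_n(G)$ has one variable $v_t$ for each cluster $v$ and each *round* $t\in\{1,\dots,n\}$. Its arrows are the $u_s\to v_t$ with $u\in F_v$ and $s<t$. Like the minimal compatible graph of Yvernes (2025), it realises cycles by sending arrows from early variables to late ones. Restricting it to any $m$ rounds gives a copy of $T_m(G)$.

An order $\prec$ is *homogeneous* on a set of rounds if, for all clusters $u,v$, the truth of $u_s\prec v_t$ is the same for all rounds $s<t$ of that set.

Colour each pair $s<t$ by the set $\{(u,v):u_s\prec v_t\}$. There are at most $2^{k^2}$ colours. By Ramsey's theorem, any order is homogeneous on as many rounds as we wish, once $n$ is large. Let $n_0=n_0(k)$ be a value of $n$ that guarantees $2k+5$ such rounds.

For $A,L\subseteq V$, call $v,x\in A$ *linked in $A$ through $L$* if there is a sequence $v=x_0,\dots,x_p=x$ in $A$, with $p\ge0$, such that
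$$F_{x_{i-1}}\cap F_{x_i}\cap L\ne\emptyset\qquad(1\le i\le p).$$
Let $N(v;A,L)$ be the union of the families $F_x$ over all $x$ linked to $v$ in this way.

**Definition 5 (Schedule).** A *state* is a pair $(A,U)$ with $U\subseteq A$ and $A$ ancestral in $G$. A *schedule for $(G,H)$* is a sequence of steps from $(V,V)$ to $(\emptyset,\emptyset)$, each of one of two kinds.

- **Hide** a cluster $y\in U$, moving to $(A,U\setminus\{y\})$. This requires
$$U\cap N\big(y;A,(A\setminus U)\cup\{y\}\big)\subseteq F^H_y .$$
- **Drop** a non-empty set $S\subseteq A$ with $A\setminus S$ ancestral, moving to $(A\setminus S,U\setminus S)$. This requires
$$U\cap N(v;A,A\setminus U)\subseteq F^H_v\qquad\text{for all }v\in S\cap U .$$

Informally, $U$ holds the clusters still observed. The set $A\setminus U$ holds clusters that have been marginalised out but may still transmit dependence.

**Lemma 3.** Let $\prec$ be a homogeneous $H$-valid order for $T_{2k+5}(G)$. Then $(G,H)$ has a schedule with the following property. If no cluster of a component $S$ of $G$ is hidden, then $u_s\prec v_t$ for all $u,v\in S$ and $s<t$.

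*Proof.* Put $\tau=k+3$. If $x$ is an ancestor of $u$ in $G$, then $x_s$ is an ancestor of $u_{s+k}$ in the unrolled graph.

*Step 1: a test for the inclusions in Definition 5.* Let $v\in A$ and $z=v_\tau$. Suppose that $h,\ell,o$ are rounds, with $\ell,o<h$ and $\ell,o\neq\tau$, such that:

- $x_h\in M_z$ for all $x\in A$;
- $f_\ell\succ z$ for all $f\in L$;
- $u_o\prec z$ for all $u\in U$.

We claim that $U\cap N(v;A,L)\subseteq F^H_v$.

Take a linking sequence $x_0,\dots,x_p$, clusters $f^i\in F_{x_{i-1}}\cap F_{x_i}\cap L$, and $u\in U\cap F_{x_p}$. Consider the variables
$$z,\ f^1_\ell,\ \dots,\ f^p_\ell,\ u_o .$$
If the second one is in a round before $\tau$, it is a parent of $z$. Otherwise it shares the child $v_h$ with $z$. Later consecutive variables are equal or share a child $(x_i)_h$. So the sequence contains a path as in $(\ast)$, and $u\in F_v^H$.

*Step 2: the last block.* Write $X\ll Y$ if $x_s\prec y_t$ for all $x\in X$, $y\in Y$ and $s\ne t$. We claim that each non-empty $U\subseteq V$ contains a non-empty set $B$ with $U\setminus B\ll B$, of one of two types:

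- *forward*: $u_s\prec v_t$ for all $u\in U$, $v\in B$ and $s<t$;
- *backward*: $u_t\prec v_s$ for all $u\in U$, $v\in B$ and $s<t$.

Choose $y\in U$ such that $y_2$ is last among the $u_2$, $u\in U$. Suppose $y_2\prec y_3$. Write $u\trianglelefteq v$ if $u_s\prec v_t$ for $s<t$. This relation is transitive. Since $u_2\preceq y_2\prec y_3$, we have $u\trianglelefteq y$ for all $u\in U$. Hence $B=\{v\in U:y\trianglelefteq v\}$ contains $y$ and is forward. For $w\in U\setminus B$ and $v\in B$ we also have $w_3\prec y_1\prec v_2$, so $U\setminus B\ll B$.

If $y_3\prec y_2$, the same argument with the direction of the rounds reversed gives a backward set.

*Step 3: the schedule.* Suppose we have reached $(A,U)$ with $A=\mathrm{An}(U)$ and $U\ll V\setminus U$. This holds at the start. If $U\neq\emptyset$, take $B$ from Step 2, and put $U^-=U\setminus B$ and $A^-=\mathrm{An}(U^-)$. We move to $(A^-,U^-)$ as follows, omitting any drop of an empty set.

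- *$B$ is forward.* First drop $A\setminus A^-$. Its clusters in $U$ belong to $B$, and Step 1 applies to them with $(h,\ell,o)=(2,1,1)$. Here $x_2\in M_z$ because $u_{k+2}\prec z$ for all $u\in U$.

  Next hide the clusters of $B\cap A^-$ one at a time. Step 1 applies in $A^-$, for any $L$ disjoint from $U^-$, with $(h,\ell,o)=(\tau+2,\tau+1,1)$. Here $x_{\tau+2}\in M_z$ because $u_{2k+5}\prec z$ for all $u\in U^-$.
- *$B$ is backward.* Hide the clusters of $B$ one at a time. Step 1 applies in $A$, for any $L$ disjoint from $U^-$, with $(h,\ell,o)=(\tau+2,1,\tau+1)$. Here $u_{2k+5}\prec z$ for all $u\in U$. Then drop $A\setminus A^-$, which contains no cluster of $U^-$.

We have $U^-\ll V\setminus U^-$, so the process continues down to $(\emptyset,\emptyset)$.

Finally, a component is always dropped as a whole. If none of its clusters was hidden, it lies inside a forward set $B$. This gives the stated property. ∎

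### 5.2 A graphical criterion for inclusion

The next proof pushes a cluster past its children. It adapts to cycles the arc-reversal method for DAGs (Shachter, 1986; Chickering, 2002; Peña, 2011).

**Lemma 4.** If $(G,H)$ has a schedule, then $H$ can be obtained from $G$ by arrow additions and postponements.

*Proof.* We use induction on $|V|$, the empty case being trivial.

*The first step drops a set $S$.* Then no arrow leaves $S$, and $F_v\subseteq F^H_v$ for $v\in S$. The other steps form a schedule for $(G-S,H-S)$. By induction, a sequence of moves turns $G-S$ into $H-S$. These moves remain legal in the presence of $S$, since no cluster of $S$ is ever an ancestor of a cluster outside $S$. They produce a subgraph of $H$, and we add the missing arrows.

*The first step hides a cluster $y$.* Let $S_q,\dots,S_1$ be the dropped sets, in the order in which they are dropped. Each $A_i=S_1\cup\dots\cup S_i$ is ancestral. Let $K_i$ be the set of children of $y$ in $S_i$, and put
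$$\Phi_i=\bigcup\{F_x:\ x\in A_i,\ y\in F_x\}\subseteq A_i .$$
These sets increase with $i$. The first step gives $\Phi_q\subseteq F_y^H$.

For each $i$ with $K_i\ne\emptyset$, in increasing order, add arrows until $y$ and all clusters of $K_i$ have family $\Phi_i$. At this point $A_i$ is ancestral in the current graph, and the children of $y$ in $A_i$ are exactly $K_i$. So we may postpone $y$, which deletes the arrows from $y$ to $K_i$.

In the final graph $G^*$, the cluster $y$ has no child and $F^*_y\subseteq F_y^H$. Moreover $F_c^*=\Phi_i\setminus\{y\}$ for $c\in K_i$, and the other families are unchanged.

We claim that the later steps, with $y$ removed from all sets, form a schedule for $(G^*-y,H-y)$. The sets $A_i\setminus\{y\}$ are ancestral in $G^*-y$. It remains to check that
$$N^*(v;A\setminus\{y\},L\setminus\{y\})\subseteq N(v;A,L)$$
for each requirement of a later step, where $N^*$ is computed in $G^*$.

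If $y\notin A$, no family in $A$ has changed. If $y\in A$, then $y\in L$. Each $F^*_x$ with $x\in A\setminus\{y\}$ is then covered by the old families of clusters linked to $x$ in $A$ through $\{y\}$. So two clusters whose new families meet in $L$ were already linked in $G$, and the inclusion follows.

Thus $(G^*,H)$ has a schedule that starts by dropping $\{y\}$, and the first case applies. ∎

**Theorem 1 (Two moves generate inclusion).** Let $G$ and $H$ be C-DAGs on the same $k$ clusters, in the setting of Definitions 1 and 2. These five statements are equivalent:

1. $G\sqsubseteq H$.
2. $\mathcal M_{\mathbf n}(G)\subseteq\mathcal M_{\mathbf n}(H)$ for some $\mathbf n$ with all $n_v\ge n_0(k)$.
3. $T_{n_0}(G)$ has an $H$-valid order.
4. $(G,H)$ has a schedule.
5. $H$ is obtained from $G$ by a sequence of arrow additions and postponements.

*Proof.*

- $1\Rightarrow2$ is trivial.
- $2\Rightarrow3$ is Proposition 1.
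- $3\Rightarrow4$: restrict the order to $2k+5$ rounds on which it is homogeneous. It stays valid by Lemma 2, so Lemma 3 applies.
- $4\Rightarrow5$ is Lemma 4.
- $5\Rightarrow1$ follows from Proposition 2. ∎

**Remark 2.** Suppose $G\sqsubseteq H$ and $G\not\sim H$. The last move that changes the model is an addition. So deleting one arrow from some C-DAG equivalent to $H$ gives a strictly smaller model that still contains the model of $G$. For DAGs, this is the property behind the backward phase of greedy equivalence search.

## 6 Solving Problem 1

It remains to describe equivalence. We first delete the arrows that have no observable consequence, and then show that the remaining cycles cannot be altered.

### 6.1 Deleting redundant arrows

**Definition 6 (Detachable set).** Let $S$ be a component of $G$. A non-empty ordered set $R=\{r_1,\dots,r_m\}\subsetneq S$ is *detachable* if:

- **(D1)** whenever $x\in S$ and $r_i\in F_x$, we have $F_x\subseteq F_{r_i}\cup\{r_1,\dots,r_{i-1}\}$;
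- **(D2)** whenever $x\in S$, $c\in S\setminus R$, and both $F_x$ and $F_c$ meet $R$, we have $F_x\subseteq F_c\cup R$.

*Detaching* $R$ deletes, for each $i$, the arrows from $r_i$ to $S\setminus\{r_1,\dots,r_i\}$. At least one arrow is deleted, since $S$ is strongly connected.

A C-DAG is *reduced* if it has no detachable set. A *reduct* of $G$ is any reduced C-DAG obtained from $G$ by repeated detaching.

**Example 2.** Take the arrows $a\to b\to c\to d$, $a\to c$ and $a\rightleftarrows d$. The ordered set $\{d,c,b\}$ is detachable. Detaching it deletes $d\to a$ and leaves an acyclic graph. By contrast, $x\to a\rightleftarrows b$ is reduced.

**Lemma 5.** Detaching does not change the model, and a reduct can be computed in time polynomial in $k$.

*Proof.* Let $G'$ result from detaching $R\subset S$. Clearly $G'\sqsubseteq G$. For the converse we give a schedule for $(G,G')$: drop $V\setminus\mathrm{An}(S)$ if it is non-empty, hide $r_1,\dots,r_m$, and drop $\mathrm{An}(S)$.

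The first drop is legal because families outside $S$ are unchanged. Within $\mathrm{An}(S)$, only families of clusters in $S$ meet $R$. The last drop is therefore legal by (D2).

Consider the step that hides $r_i$. Call two clusters *neighbours* if they lie in a common $F_x$ with $x\in S$. A cluster $u\ne r_i$ required at this step lies outside $\{r_1,\dots,r_{i-1}\}$. It is joined to $r_i$ by a path of neighbours whose interior lies in that set.

As in Rose et al. (1976), take a shortest such path. If it has interior vertices, let $r_j$ be the one of least index. By (D1), both of its neighbours on the path lie in $F_{r_j}$, so the path can be shortened. Hence $u$ is a neighbour of $r_i$, and (D1) gives $u\in F_{r_i}$. This arrow is kept in $G'$, so the step is legal.

For the algorithm, fix $S$ and $c\in S$. Consider the sets $R\subseteq S\setminus\{c\}$ such that:

- (a) some ordering of $R$ satisfies (D1);
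- (b) $F_x\subseteq F_c\cup R$ for each $x\in S$ whose family meets $R$;
- (c) $F_c\subseteq F_x\cup R$ for each $x\in S\setminus R$ whose family meets $R$.

A non-empty set with these properties is detachable. Conversely, a detachable set has them when $c$ is any of its children in $S\setminus R$.

Start from $X=S\setminus\{c\}$ and repeat two operations until $X$ is stable. First, list clusters of $X$ greedily for as long as (D1) permits, and discard those never listed. Second, if some $x$ violates (b) or (c) for $X$, discard $F_x\cap X$.

Any $R\subseteq X$ satisfying (a)–(c) survives both operations. Indeed, the greedy list reaches each $r_i$ by induction on $i$, and a violating family cannot meet $R$. The final $X$ satisfies (a)–(c). Trying all $S$ and $c$ thus finds a detachable set if there is one. At most $k^2$ detachments occur. ∎

**Lemma 6 (Reduced cycles run forward).** Let $G$ be reduced and $m\ge2k+5$. Let $\prec$ be a homogeneous $G$-valid order for $T_m(G)$. Then $u_s\prec v_t$ whenever $s<t$ and $u,v$ lie in the same cyclic component.

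*Proof.* By Lemmas 2 and 3, it suffices to show that a schedule for $(G,G)$ hides no cluster of a cyclic component $S$. Suppose that it does. We construct a detachable set.

Let $O$ be the set of parents of $S$ outside $S$. We first check that $O\subseteq U$ as long as $S\cap U\ne\emptyset$. A cluster $o\in O$ cannot be dropped before $S$. Suppose that it is hidden while $S\cap U\neq\emptyset$. Follow a directed path from $o$ inside $S$ up to its first cluster $u\in S\cap U$. This path links $o$ to $u$, so the hiding step requires $u\in F_o$. Then $o\in S$, a contradiction.

Let $R_0$ be the set of clusters of $S$ that are hidden. If these are all of $S$, leave out the last one hidden. Thus $\emptyset\neq R_0\subsetneq S$. Join two clusters of $R_0$ when they lie in a common $F_x$ with $x\in S$. Let $R$ be one connected class, ordered as its clusters are hidden. If $x\in S$ and $F_x$ meets $R$, then $F_x\cap R_0\subseteq R$.

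- *(D1).* Let $x\in S$ and $r_i\in F_x$. When $r_i$ is hidden, $F_x\setminus\{r_1,\dots,r_{i-1}\}$ lies in $U$, and $x$ is linked to $r_i$. So this set lies in $F_{r_i}$.
- *(D2).* Let $x$ and $c$ be as in (D2). Since $c\in F_c$, we have $c\notin R_0$. Just before $c$ leaves $U$, all of $R_0$ is hidden and $(S\setminus R_0)\cup O\subseteq U$. Moreover $x$ is linked to $c$ through $R$. So $F_x\setminus R\subseteq F_c$.

Thus $R$ is detachable, which contradicts the assumption that $G$ is reduced. ∎

### 6.2 A graphical criterion for equivalence

Number the clusters from $1$ to $k$. Order the variables $v_t$, $t\le n$, first by a topological order of the components, then by round, then by cluster number. Let $E_n(G)$ be the DAG $G(\prec)$ for this order.

This DAG contains $T_n(G)$. In it, each cluster is a clique, and adjacent clusters from different components are completely joined.

**Lemma 7.** Suppose that $G$ is reduced and $G\sim H$. Then, for every $p$, some DAG allowed by $H$ is Markov equivalent to $E_p(G)$.

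*Proof.* Take $n$ large. Proposition 1, used twice, gives
$$E_n(G)\le D'\le G(\prec)$$
for some DAG $D'$ allowed by $H$ and some order $\prec$. Choose rounds $t_1<t_2<\cdots$, at least $\max(kp,2k+5)$ in number, on which $\prec$ is homogeneous. By Lemma 6, inside each cyclic component, $\prec$ orders variables from distinct chosen rounds by round.

In the $i$-th cluster, keep the variables of rounds $t_i,t_{k+i},\dots,t_{(p-1)k+i}$. Let $W$ be the set of variables kept. Then $E_n(G)[W]$ is a copy of $E_p(G)$.

On $W$, the order $\prec$ agrees with the order defining $E_n(G)$ inside each cyclic component. So every adjacency of $G(\prec)[W]$ is an adjacency of $E_n(G)[W]$. By Lemma 2, $D'[W]$ has the same skeleton as $E_n(G)[W]$ and is Markov equivalent to it. ∎

**Theorem 2 (Equivalence criterion).** Let $G$ and $H$ be C-DAGs on the same $k$ clusters, in the setting of Definitions 1 and 2. Let $\hat G$ and $\hat H$ be any reducts of them. These three statements are equivalent:

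1. $G\sim H$.
2. $\mathcal M_{\mathbf n}(G)=\mathcal M_{\mathbf n}(H)$ for some $\mathbf n$ with all $n_v\ge n_0(k)$.
3. $\hat G$ and $\hat H$ have the same skeleton, the same v-structures and the same cyclic clusters, and each cyclic cluster has the same parents in both.

In particular, equivalence can be decided in time polynomial in $k$.

*Proof.* Theorem 1 gives $1\Leftrightarrow2$. By Lemma 5 we may assume $G=\hat G$ and $H=\hat H$.

**$3\Rightarrow1$.** The two graphs have the same components. Let $D$ be allowed by $G$. Choose a topological order $\prec$ of $D$ that lists the components consecutively, in a topological order for $G$. Obtain $\prec'$ by sorting the components topologically for $H$, keeping the order inside each. We show that $G(\prec)$ and $H(\prec')$ are Markov equivalent.

They have the same skeleton, and each variable of a cyclic cluster has the same parents in both. Consider a v-structure $z'\to z\leftarrow z''$ of $G(\prec)$ such that $b=\mathrm{cl}(z)$ is not cyclic. Since $z'$ and $z''$ are non-adjacent, they lie in two distinct parents $a,c$ of $b$.

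- If $a$ and $c$ are non-adjacent, then $a\to b\leftarrow c$ is a v-structure of $G$, hence of $H$.
- Otherwise $a$ and $c$ lie in one cyclic component. As $b$ is not cyclic, it is a parent of neither in $G$, hence of neither in $H$. So again $a\to b\leftarrow c$ in $H$.

In both cases the v-structure is in $H(\prec')$. By symmetry and (F3), the two DAGs are Markov equivalent. Thus $D\le H(\prec')$ and $G\sqsubseteq H$. The reverse inclusion is symmetric.

**$1\Rightarrow3$.** Apply Proposition 1 and Lemma 2 with one variable in each of two or three clusters. This shows that the skeletons and the v-structures agree.

Let $E=E_{n_0+1}(G)$. By Lemma 7, there is a Markov equivalent DAG $E'$ allowed by $H$. Fix a cyclic component $S$ of $G$.

*Arrows inside $S$.* On the rounds $t\ge2$, orient the common skeleton as in $E'$ between variables of $S$, and as in $E$ elsewhere. Call the result $E^\#$. It is acyclic, since a cycle would have to stay within one component.

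The DAG $E^\#$ is allowed by $G$. To see this, let $u\to v$ be an arrow of $S$ whose reverse is not in $G$. Let $u_s\to v_t$ be an arrow of $E$ with $s\ge2$. Then $v_1\to v_t\leftarrow u_s$ is a v-structure of $E$, so $u_s\to v_t$ is also in $E'$.

Next, $E^\#$ has the same v-structures as $E$ on these rounds. The only case that needs an argument is a triple $z'-z\leftarrow w$, with $z',z$ variables of $S$, $w$ outside $S$, and $z',w$ non-adjacent. We show that $z'-z$ has the same direction in $E$ and $E'$.

- If $z'\to z$ in $E$, the triple is a v-structure, and $E'$ shares it.
- Suppose $z\to z'$ in $E$. The clusters of $z'$ and $w$ are non-adjacent, so $\mathrm{cl}(z)\ne\mathrm{cl}(z')$. If $\mathrm{cl}(z')\to\mathrm{cl}(z)$ is not in $G$, the previous paragraph applies. Otherwise the round-1 variable of $\mathrm{cl}(z')$ forms a v-structure with $w$ at $z$. So $w\to z$ in $E'$. As the triple is not a v-structure, $z\to z'$ in $E'$.

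By (F3), any topological order of $E^\#$ is $G$-valid for a copy of $T_{n_0}(G)$. Restrict it to $2k+5$ homogeneous rounds and apply Lemma 6. For each arrow $u\to v$ inside $S$, we find rounds $s<t$ such that $u_s$ precedes $v_t$. These two variables are adjacent, so $u_s\to v_t$ is in $E^\#$, and hence in $E'$. Therefore $u\to v$ is in $H$.

By symmetry, $G$ and $H$ have the same cyclic components, with the same internal arrows.

*Arrows entering $S$.* Let $q\notin S$ have a non-empty set $C_q$ of $G$-children in $S$. In $H$, the neighbours of $q$ in $S$ are exactly $C_q$. All arrows between $q$ and $S$ point the same way, since $S$ is a component of $H$. We show that they point into $S$.

- Suppose $C_q\ne S$. There is an arrow $x\to u$ with $x\in S\setminus C_q$ and $u\in C_q$. Then $x_1\to u_2\leftarrow q_1$ is a v-structure of $E$, so $q\to u$ is in $H$.
- Suppose $C_q=S$, and suppose that the arrows of $H$ point to $q$. Then $q_1$ is a child of all variables of $S$ in $E'$, and a parent of all of them in $E$. These variables must therefore be pairwise adjacent. So $S$ contains all possible arrows.

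  The families of $S$ are not all equal, since otherwise any single cluster would be detachable. Hence some $q'\notin S$ has a child $u\in S$ and a non-neighbour $x\in S$. By the first case, $q'_1\to u_1\to q_1$ in $E'$, whereas $q'_1\to u_1\leftarrow q_1$ in $E$. So $q'_1$ and $q_1$ are adjacent, and $q'_1\to q_1$ in $E'$ by acyclicity. Now $q'_1\to q_1\leftarrow x_1$ is a v-structure of $E'$ but not of $E$, a contradiction.

By symmetry, each cyclic cluster has the same parents in $G$ and $H$. The running time follows from Lemma 5. ∎

**Remark 3.** For reduced C-DAGs with sizes at least $n_0$, the same criterion holds under the convention of Yvernes (2025), where every arrow must be realised. It is necessary because $T_{n_0}(G)$ realises every arrow of $G$, so statement 3 of Theorem 1 holds in both directions. It is sufficient because, in the proof of $3\Rightarrow1$, $H(\prec')$ realises every arrow of $H$ whenever $D$ realises every arrow of $G$. We make no such claim for C-DAGs that are not reduced.

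### 6.3 Consequences

**Corollary 1 (Two variables suffice without 2-cycles).** A C-DAG without 2-cycles is reduced. If neither $G$ nor $H$ has a 2-cycle, Theorem 2 holds with $2$ in place of $n_0(k)$.

*Proof.* In a detachable set, $r_1$ has a child $x\in S$, and (D1) gives $x\to r_1$. This proves the first claim.

Now assume that the models are equal for some sizes all at least $2$. Skeletons and v-structures agree as before. Let $q$ be a $G$-parent of a cyclic cluster $v$. Take a simple cycle $v\to\cdots\to u\to v$, with $u=q$ if $q$ is in the component of $v$.

List one variable per cluster along the cycle, from $v_1$ to $u_1$, and then a second variable $v_2$. If $q$ is outside the component, put a variable $q_1$ in front. Let $D=G(\prec)$ for this order.

We have $D\le D'\le D''$, with $D'$ allowed by $H$ and $D''$ allowed by $G$. Consecutive variables are adjacent in $D$, hence in $D''$. As $G$ has no 2-cycle, these edges keep their direction in $D''$. So $D''\subseteq D$, and $D'$ is Markov equivalent to $D$ by Lemma 2. The v-structure $v_1\to v_2\leftarrow u_1$ shows that $u\to v$ is in $H$.

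Suppose that $q$ is outside the component and $q\to v$ is not in $H$. Then $v_1\to q_1$ and $v_2\to q_1$ in $D'$. So $q_1\to v_2\leftarrow u_1$ is not a v-structure of $D$, which means that $u_1$ and $q_1$ are adjacent. Acyclicity gives $u_1\to q_1$ in $D'$. This creates the v-structure $v_1\to q_1\leftarrow u_1$, which $D$ lacks, a contradiction.

Thus every arrow of $G$ into a cyclic cluster is in $H$, and symmetrically. ∎

One variable per cluster is not enough, since a 3-cycle and its reverse then have the same model.

**Corollary 2 (One distribution determines the class).** Let $P$ be faithful to a DAG that is allowed by $G$ and contains $T_{n_0}(G)$. Then $P$ lies in the model of a C-DAG $H$ if and only if $G\sqsubseteq H$. Hence $P$ determines the equivalence class of $G$, and with it every arrow of a reduct of $G$ that touches a cycle.

*Proof.* If $P$ lies in the model of $H$, faithfulness and Lemma 2 give an $H$-valid order for $T_{n_0}(G)$. So $G\sqsubseteq H$ by Theorem 1. The converse is clear. The class of $G$ is thus the least class that fits $P$, and Theorem 2 applies. ∎

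Say that *cluster separations exhaust* $G$ if, for all sizes and state spaces, a law lies in the model as soon as it satisfies the d-separations between whole clusters that hold in all allowed DAGs of all sizes.

**Corollary 3.** Cluster separations exhaust $G$ if and only if its reducts are acyclic.

*Proof.* Suppose that a reduct is acyclic. Its ordered Markov statements are cluster separations of $G$, by Lemma 5. By (F2), a law satisfying them lies in the model.

Conversely, suppose that cluster separations exhaust $G$. Take a law faithful to $T_{n_0}(G)$, and regard each cluster as a single variable. This law satisfies the cluster separations, so it is Markov to an acyclic subgraph $H$ of $G$. By (F2), the original law lies in the model of $H$. Corollary 2 gives $G\sqsubseteq H$, so $G\sim H$. By Theorem 2, no reduct of $G$ has a cyclic cluster. ∎

**Corollary 4 (Total effects).** Let $G$ and $H$ be reduced and equivalent, and let $X$ be a set of cyclic clusters. Let $P$ be a positive law on finite state spaces. Consider the distributions $P(\cdot\mid do(x))$ given by the truncated factorisation, over all allowed DAGs to which $P$ is Markov. This set of distributions is the same for $G$ and for $H$.

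*Proof.* The truncated factorisation divides $P$ by the conditional laws of the variables of $X$ given their parents. In the proof of $3\Rightarrow1$, these conditionals are the same for $D$ and $G(\prec)$, because $P$ is Markov to $D$. They are the same for $G(\prec)$ and $H(\prec')$, because the parents agree. ∎

## 7 Conclusion

We have characterised inclusion and equivalence of C-DAGs with arbitrary cycles, assuming no confounding between clusters and no restriction inside them. The results compare models over all sizes, or at sufficiently large fixed sizes. Redundant arrows can be deleted in polynomial time. Every arrow that touches a remaining cycle is determined by the model, and such a cycle always gives testable implications beyond d-separation between clusters.

Three questions remain open. The threshold $n_0(k)$ is a Ramsey number, and we have lowered it only for equivalence without 2-cycles. Schedules place inclusion in NP, but we do not know whether it can be decided in polynomial time. Finally, we have not treated bidirected edges between clusters, or clusters known to have no internal arrows.
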